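\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Robust Selection of Mixed Equilibria in\\ Infinite-Strategy Evolutionary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the replicator dynamics of smooth $N$-player games whose strategy sets are finite unions of intervals and points, started from positive $C^2$ densities. With finitely many strategies, only pure equilibria can be asymptotically stable. We prove that with a continuum of strategies, the generic bound on the number of populations that mix in the limit is two rather than zero. In an open set of two-player games, an open set of initial states converges to an equilibrium at which both populations mix. In an open set of three-player games, every initial state converges to an equilibrium at which two populations mix. In a residual set of games, only a meagre set of initial states converges to a state at which three or more mix. Finite-strategy approximations can miss these limits by a margin that does not shrink with the resolution. In an open set of two-player games, on every fine grid with no point unusually close to the equilibrium strategy, almost every solution is a fixed distance from the true limit at arbitrarily late times.
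\end{abstract}

\section{Introduction}

A basic principle of evolutionary game theory is that selection does not sustain mixed equilibria when the players of a game are drawn from separate populations. Selten \cite{selten} proved this for evolutionary stability. The dynamic version rests on the fact that the replicator dynamics preserve a volume \cite{eshel,hofbauer96}: in a finite game, only strict, hence pure, equilibria are asymptotically stable \cite{ritzberger}. The same holds for a broad class of no-regret learning dynamics \cite{flokas}. Prices, efforts and times, however, range over a continuum. Models with such strategies are simulated through finite approximations, each of which obeys the principle. Anderson \cite{anderson} asked when such approximations can be trusted. Extending \cite{or02}, he proved their accuracy on bounded time intervals, and he showed that they have the correct long-time limit if they converge uniformly in the resolution, a property he calls \emph{choice mobility}.

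Stability under the infinite-strategy replicator dynamics has been studied mainly for a single population \cite{or02,chr,hingu}. Cressman, Hofbauer and Riedel \cite{chr} show for quadratic payoffs that the variance of a Gaussian state decays like $1/t$ and sets the speed of its mean. Recurrence in continuous zero-sum games is studied in \cite{disc}. Wang and Chizat \cite{wang} show that curvature in some directions can stabilize gradient methods for zero-sum games, including particle methods that move strategies as well as reweighting them. In the discrepancies exhibited in \cite{or02,dissip,anderson}, the finite approximations are \emph{more} stable than the game they approximate.

In this paper, we determine what replaces Selten's principle on a continuum, and we show that the replacement is invisible to finite approximations. The dynamics are the unmodified replicator dynamics, with no mutation, regularization or averaging. Our examples persist under all small smooth perturbations of the payoffs.

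\subsection{Contributions}
\begin{enumerate}
\item We construct an open set of two-player games in which an open set of initial states converges to an equilibrium where both populations mix. The distance to equilibrium has exact order $(\log t)^{-1/2}$ (Theorem~\ref{thm:two}).
\item We construct an open set of three-player games in which an equilibrium with two mixing populations attracts every positive $C^2$ initial density (Theorem~\ref{thm:global}).
\item We prove that two is optimal: in generic games with any number of players, generic solutions do not converge to a state with three or more mixing populations (Theorem~\ref{thm:three}).
\item We prove that the long-time and fine-resolution limits fail to commute on an open set of two-player games. The failure affects almost every initial state of at least every second fine uniform grid (Theorem~\ref{thm:grid}).
\end{enumerate}
All proofs are in the appendix.

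\section{Infinite-Strategy Evolutionary Games}

There are $N$ populations. The strategy set $S_i\subset\R$ of population $i$ is a finite union of disjoint compact intervals and points. A \emph{game} is a tuple $f=(f_1,\dots,f_N)$ of $C^\infty$ functions on $S=\prod_iS_i$. Games carry the $C^\infty$ topology, but the open sets that we construct are open even in $C^2$. A \emph{state} is a tuple $\mu=(\mu_1,\dots,\mu_N)$ of probability measures, and population $i$ \emph{mixes} if $\mu_i$ is not a Dirac measure. Convergence of states is weak convergence, metrized by the sum $d$ of the $N$ bounded-Lipschitz distances. The payoffs and the \emph{replicator dynamics} are
\begin{equation}\label{eq:rep}
F_i(\mu)(s_i)=\int f_i(s_i,s_{-i})\prod_{j\ne i}d\mu_j(s_j),\qquad
\dot\mu_i=\Big(F_i(\mu)-\int F_i(\mu)\,d\mu_i\Big)\mu_i .
\end{equation}
A state is a (Nash) \emph{equilibrium} if each $\mu_i$ is supported on maximizers of $F_i(\mu)$.

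Let $\lambda_i$ be Lebesgue measure on the intervals of $S_i$ plus counting measure on its isolated points. A state is \emph{interior} if $\mu_i\propto e^{\Phi_i}\lambda_i$ with $\Phi_i\in C^2(S_i)$. We identify interior states with the Banach space $\X=\prod_iC^2(S_i)/\R$, and open or meagre sets of initial states are understood in $\X$. There \eqref{eq:rep} reads $\dot\Phi=F(\mu)$. This vector field is smooth and globally Lipschitz, so it generates a flow of diffeomorphisms. Its derivative is
\begin{equation}\label{eq:L}
(L_\mu\Psi)_i(s_i)=\sum_{j\ne i}\Cov_{\mu_{-i}}\big(f_i(s_i,\cdot),\Psi_j\big).
\end{equation}
The limit of a convergent interior solution is an equilibrium, since the mass near any strategy that is suboptimal in the limit decays exponentially.

\begin{remark}
On product measures, \eqref{eq:rep} is the single-population replicator dynamics on $S$ with the Lipschitz kernel $\sum_if_i(s_i,s'_{-i})$. Our examples therefore belong to the class considered in \cite{anderson}. Robustness always refers to perturbations of $f_1,\dots,f_N$.
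\end{remark}

\section{Selection of Mixed Equilibria}

\subsection{Two Populations Can Mix}

In our first result, one population has three strategies. The other chooses between an effort in $[-1,1]$ and an outside option $o$, which is an isolated point.

\begin{theorem}\label{thm:two}
Let $S_1=\{1,2,3\}$ and $S_2=[-1,1]\cup\{o\}$. Every game in some neighborhood $\mathcal U$ of Example~\ref{ex:two} below has an equilibrium
\[
\mu^*=\big(p^*,\ (1-q^*)\delta_o+q^*\delta_{s^*}\big),\qquad p^*_1,p^*_2,p^*_3>0,\quad 0<q^*<1,\quad |s^*|<\tfrac15,
\]
and a nonempty open set of interior initial states from which $d(\mu(t),\mu^*)\asymp(\log t)^{-1/2}$ as $t\to\infty$.
\end{theorem}

With a third population, the convergence can be global and polynomially fast.

\begin{theorem}\label{thm:global}
Let $S_1=S_2=\{-1,1\}$ and $S_3=[-1,1]$. Every game in some neighborhood of Example~\ref{ex:three} below has a unique equilibrium $\mu^*$. Populations $1$ and $2$ mix at $\mu^*$, and every interior solution satisfies $d(\mu(t),\mu^*)=O(t^{-1/18})$.
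\end{theorem}

\begin{remark}
Both theorems concern attraction; we make no claim of Lyapunov stability in the weak topology. The exponent $1/18$ has not been optimized.
\end{remark}

\subsection{Three Populations Generically Cannot}

\begin{theorem}\label{thm:three}
Fix any $N$ and $S_1,\dots,S_N$. For every game in a residual set, only a meagre set of interior initial states converges to states at which three or more populations mix.
\end{theorem}

No finiteness or regularity of the limit is assumed. Every residual set of games meets the open sets of Theorems~\ref{thm:two} and~\ref{thm:global}, so ``three'' cannot be lowered to ``two.''

\section{Finite-Strategy Approximations}

\subsection{Formulation}

A \emph{finite approximation} restricts each $S_i$ to a finite subset. Its solutions $\mu_n(t)$ are the solutions of \eqref{eq:rep} supported on these subsets, and ``almost every'' refers to Lebesgue measure on the initial weights. If $\mu_n(0)\to\mu(0)$, then $\mu_n(t)\to\mu(t)$ uniformly on bounded time intervals \cite{or02,anderson}.

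An equilibrium of a finite game is \emph{quasi-strict} if every unused strategy is strictly suboptimal. We need the following almost-everywhere form of the classical volume obstruction \cite{eshel,ritzberger}.

\begin{proposition}\label{prop:null}
In a finite game, a quasi-strict equilibrium at which some population mixes is the limit of only a null set of solutions.
\end{proposition}

Generic finite games have finitely many equilibria, all quasi-strict \cite{harsanyi}. In such games, almost every convergent solution has a pure limit. The games of Theorem~\ref{thm:global} have no pure equilibrium, however $S_3$ is discretized. Thus all their interior solutions converge, while almost no solution converges in any such discretization that is generic in this sense.

\subsection{Long-Time Analysis}

Proposition~\ref{prop:null} still allows a fine approximation to hover near the true limit. We now show that even this can fail.

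\begin{definition}
For a game in $\mathcal U$, consider a finite approximation that retains $S_1$ and $o$. It is \emph{$\delta$-balanced with gap $h$} if it has consecutive efforts $s_-<s^*<s_+$ with $s_+-s_-=h$ and $|s_\pm-s^*|\ge\delta h$.
\end{definition}

\begin{theorem}\label{thm:grid}
Let $0<\delta<\frac12$. There are constants $\epsilon,h_0>0$ and a neighborhood $\mathcal U_\delta\subseteq\mathcal U$ of Example~\ref{ex:two} with the following property. For every game in $\mathcal U_\delta$ and every $\delta$-balanced approximation with gap at most $h_0$, almost every solution satisfies
\[
\limsup_{t\to\infty}d(\mu_n(t),\mu^*)\ge\epsilon .
\]
\end{theorem}

\begin{remark}
For $n$ equally spaced efforts from $-1$ to $1$, the relative position of $s^*$ in its cell is the fractional part of $(n-1)(1+s^*)/2$. Since $|s^*|<\frac15$, at least one of any two consecutive grids is $\frac15$-balanced. For $n$ independent uniform samples, the probability of being $\delta$-balanced tends to $1-2\delta$.
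\end{remark}

To see what this means for simulation, take a game in $\mathcal U_{1/5}$ and an initial state from Theorem~\ref{thm:two}. Approximate it on uniform grids by any weights outside the exceptional null sets. Then
\[
\lim_{t\to\infty}\lim_{n\to\infty}d(\mu_n(t),\mu^*)=0,
\qquad
\limsup_{n\to\infty}\limsup_{t\to\infty}d(\mu_n(t),\mu^*)\ge\epsilon .
\]
So smoothness of the game and robust convergence of the true dynamics do not suffice for trusting the approximations in the long run.

\section{Examples}

\begin{example}\label{ex:two}
Let $\xi=(1,2,-3)$ and $\eta=(-5,4,1)$. For $i\in\{1,2,3\}$ and $s\in[-1,1]$, set
\begin{align*}
f_1(i,o)&=-\xi_i, & f_1(i,s)&=\xi_i+2s(\eta_i-\xi_i),\\
f_2(i,o)&=\xi_i, & f_2(i,s)&=-\xi_i-4s\eta_i-\tfrac12s^2 .
\end{align*}
Here $p^*$ is uniform, $q^*=\frac12$ and $s^*=0$.
\end{example}

The mechanism is informally as follows. If effort were frozen at $s^*$, the weights would cycle forever, with a conserved squared amplitude $A$. In fact the mean effort moves at a speed proportional to the variance of effort. This creates a second, slower oscillation, which drains the first at a rate proportional to $A^2$ times that variance. On the continuum the variance is of order $1/t$. It is not integrable, so $A\asymp1/\log t$, and its decay damps the slow oscillation. On a balanced grid the variance stalls at order $h^2$. The volume lost by the first oscillation then inflates the second until it is macroscopic.

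\begin{example}\label{ex:three}
Let $f_1=s_1(s_2+\frac12s_3)$, $f_2=-s_1s_2$ and $f_3=-\frac12s_3(s_2+s_3)$.
\end{example}

Populations $1$ and $2$ play matching pennies. Population $3$ becomes pure in the limit, but its variance of order $1/t$ exerts a linear friction on their cycle.

\appendix
\section{Proofs}

\subsection{Two Standard Tools}

\emph{Laplace's method.} Let $g\in C^4([-1,1])$ satisfy $-2\le g''\le-\frac12$ and have its maximizer $z$ in $[-\frac34,\frac34]$. Let $g_0\in C^2$, $t\ge1$ and $\nu\propto e^{tg+g_0}ds$. Rescaling $s-z$ by $\sqrt t$ and expanding the exponent gives
\begin{equation}\label{eq:laplace}
\begin{gathered}
\int(s-z)\,d\nu=\frac1t\Big(\frac{g_0'(z)}{|g''(z)|}+\frac{g'''(z)}{2g''(z)^2}\Big)+O(t^{-3/2}),\\
\int(s-z)^2d\nu=\frac1{t|g''(z)|}+O(t^{-3/2}),\qquad \int|s-z|^3d\nu=O(t^{-3/2}),
\end{gathered}
\end{equation}
with constants depending only on $\|g\|_{C^4}$ and $\|g_0\|_{C^2}$.

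\emph{Action variables.} Let a planar Hamiltonian $H$, smooth jointly with parameters, have a nondegenerate minimum. Near it there are area-preserving coordinates, smooth in the parameters, in which $H$ is a function of the squared radius \cite{cdv,eliasson}. We use these consequences. The \emph{action} $A$, the area enclosed by an orbit divided by $2\pi$, is smooth. The orbit average $\av g$ of a smooth function is a smooth function of $A$ and the parameters. If $\av g=0$, then $g$ vanishes where $A=0$, and $g$ is the derivative along the flow of a unique smooth function of average zero. Finally, for a parameter $k$,
\begin{equation}\label{eq:dA}
dA=\omega^{-1}(dH-\av{H_k}\,dk),
\end{equation}
where $\omega>0$ is the angular frequency. The correctors below are those of classical averaging theory \cite{akn}. The cross terms in our Lyapunov functions are a familiar device for oscillators with vanishing damping \cite{cabot}. Vector fields act on functions as derivations.

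\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{a) Coordinates.}
Let $f$ be $C^2$-close to Example~\ref{ex:two}. Write $\mu_1=p$ and $\mu_2=(1-q)\delta_o+q\nu$ with $\nu$ on $[-1,1]$, and put $r=2q-1$. Extend $f_2$ linearly in its first argument, and let $\equiv$ denote equality in $\R^3$ modulo constant vectors. By the implicit function theorem, $qf_1(\cdot,s)+(1-q)f_1(\cdot,o)\equiv0$ has a unique solution $(q^*,s^*)$ near $(\frac12,0)$. The functions
\[
P=\tfrac12\big(f_2(p,o)-f_2(p,s^*)\big),\qquad Q=-\partial_sf_2(p,s^*)
\]
are affine coordinates on the simplex, and vanish together at a nearly uniform $p^*$. Since $f_2(p,\cdot)$ is strictly concave on $[-1,1]$, these values define an equilibrium $\mu^*$. Let $\kappa=-\partial_s^2f_2(p^*,s^*)$.

Put $\xi=\frac12(f_1(\cdot,s^*)-f_1(\cdot,o))$, which agrees with the earlier $\xi$ in the example. Define $w=(x,v,k)$ and $\alpha_1,\alpha_2$ by
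\begin{gather*}
\log(p/p^*)\equiv x\xi+k\eta,\qquad v=\artanh r-\artanh r^*,\\
\tfrac12\big(f_1(\cdot,s)-f_1(\cdot,s^*)\big)\equiv\alpha_1(s)\xi+\alpha_2(s)\eta .
\end{gather*}
Note that $\alpha_2'$ is close to $1$. The dynamics are exactly
\begin{equation}\label{eq:w}
\begin{gathered}
\dot w=X(w)+\int Y(w,s)\,d\nu(s),\qquad X=(r-r^*,\,-P,\,0),\\
Y=\Big((1+r)\alpha_1(s),\ \tfrac12\big(f_2(p,s)-f_2(p,s^*)\big),\ (1+r)\alpha_2(s)\Big).
\end{gathered}
\end{equation}
Expand $Y=(s-s^*)Y_1+(s-s^*)^2Y_2+O(|s-s^*|^3)$. The $x$- and $k$-components of each $Y_j$ are constant multiples of $1+r$, and its $v$-component depends only on $(x,k)$. For $Y_1$ that component is $-Q/2$.

We call $(X,Y_1,Q)$ the \emph{data}. They depend smoothly on finitely many numbers, which depend continuously on $f$. In Example~\ref{ex:two}, with $\phi(x,k)=\log\frac13\sum_ie^{x\xi_i+k\eta_i}$,
\begin{equation}\label{eq:base}
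r=\tanh v,\quad P=\phi_x,\quad Q=4\phi_k,\quad Y_1=(1+r)(\partial_k-\partial_x)-2\phi_k\partial_v .
\end{equation}
At the origin $\nabla\phi=0$, $\phi_{xk}=0$, $\phi_{xx}=\frac{14}3$, $\phi_{kk}=14$, $\phi_{xxk}=\frac{20}3$ and $\phi_{xkk}=18$.

\paragraph{b) The frozen oscillator.}
For fixed small $k$, the field $X$ has Hamiltonian $H=\int P\,dx+\int(r-r^*)\,dv$, with a nondegenerate minimum at $(x_c(k),0)$. Let $A$ and $\av\cdot$ be its action and orbit average. A function of $x$ times $r-r^*=Xx$ has average zero, and so does a function of $v$ times $P=-Xv$. Since $H_k$ does not depend on $v$, \eqref{eq:dA} gives
\begin{equation}\label{eq:means}
\av{Y_jA}=0,\qquad \av{Y_jk}=c_j\qquad(j=1,2),
\end{equation}
where the $c_j$ are constants and $c_1>0$.

Let $K=\av Q$. Then $\partial_kK>0$ at the origin, by \eqref{eq:base} and continuity. So $K$ vanishes on a curve $k=k_*(A)$ with $k_*(0)=0$. Put $\ell=k-k_*(A)$. Then $K/\ell$ is a smooth positive function of $(A,\ell)$, and $|w|^2\asymp A+\ell^2$.

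Let $X\chi=Q-K$ with $\av\chi=0$. The linear part of $Q-K$ does not involve $v$ and vanishes along $\{A=0\}$, so it is a multiple of the linear part of $P$. Hence the linear part of $\chi$ is a multiple of $v$. Since $Y_1(0)$ has no $v$-component, $(Y_1\chi)(0)=0$, and the linear part of $Y_1A$ is a multiple of that of $P$. As $\av{vP}=0$, smoothness in $A$ yields a number $\beta$, continuous in the data, with
\begin{equation}\label{eq:beta}
\av{\chi\,Y_1A}=\beta A^2+O(A^3)\qquad\text{on }\{\ell=0\}.
\end{equation}

\paragraph{c) The sign of $\beta$.}
In Example~\ref{ex:two}, take $H=\phi+\log\cosh v$ and set
\[
W=-v-\log\cosh v+\Gamma,\qquad \Gamma=\int_{x_c(k)}^x\phi_k(x',k)\,dx' .
\]
Then $XW=(1+r)\phi_x+r\phi_k$, and therefore
\begin{equation}\label{eq:YH}
Y_1H=\phi_k-XW .
\end{equation}
Consider an orbit with $\ell=0$. There $\av{\phi_k}=0$, $k=O(A)$, $\phi_k=O(A)$ and $\Gamma=O(A^{3/2})$. The symmetry $v\mapsto-v$ gives $\av{\phi_kv}=0$, and $\log\cosh v=H-\phi$. Thus
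\begin{equation}\label{eq:sign}
\av{\phi_kW}=\av{\phi_k\phi}+O(A^{5/2})
=\tfrac14\phi_{xxk}(0)\phi_{xx}(0)\big(\av{x^4}-\av{x^2}^2\big)+O(A^{5/2}),
\end{equation}
which is positive and of exact order $A^2$. By \eqref{eq:dA}, \eqref{eq:YH} and $X\chi=4\phi_k$ on this orbit,
\[
\omega\av{\chi\,Y_1A}=\av{\chi\phi_k}-\av{\chi\,XW}=4\av{\phi_kW}.
\]
So $\beta>0$ in the example, and hence in a neighborhood $\mathcal U$ of it. Fix $f\in\mathcal U$.

\paragraph{d) Reduction to four variables.}
Choose a small $\varepsilon>0$, then $A_0\ll\varepsilon^2$, then a large $t_0$. Implied constants below do not depend on these choices. Start the clock at $t_0$, from any state with
\[
\nu\propto e^{t_0f_2(p^*,\cdot)+g_0}ds,\quad \|g_0\|_{C^2}<1,\quad A_0<A<2A_0,\quad |\ell|<t_0^{-1/5}.
\]
These states form a nonempty open set. With $M(t)=\int_{t_0}^t(p-p^*)\,d\tau$, the density of $\nu(t)$ is proportional to $\exp(tf_2(p^*+M/t,\cdot)+g_0)$. Work on the maximal time interval on which
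\begin{equation}\label{eq:boot}
|w|\le\varepsilon,\qquad |M|\le t^{2/5}.
\end{equation}
Put $\sigma=1/(\kappa t)$. The maximizer of $f_2(p^*+M/t,\cdot)$ on $[-1,1]$ is $s^*+\sigma\,\partial_sf_2(M,s^*)+O(t^{-6/5})$. By \eqref{eq:laplace}, the first two moments of $s-s^*$ under $\nu$ are $\sigma\zeta+O(t^{-6/5})$ and $\sigma+O(t^{-6/5})$, where $\zeta$ is $\partial_sf_2(M,s^*)$ plus a bounded constant. The third absolute moment is $O(t^{-3/2})$. Hence
\begin{equation}\label{eq:red}
\dot w=X+\sigma\zeta Y_1+\sigma Y_2+O(t^{-6/5}),\qquad \dot\zeta=-Q,\qquad \sigma\zeta=O(t^{-3/5}).
\end{equation}

\paragraph{e) Averaging.}
Let $g$ be $A$ or $\ell$. By \eqref{eq:means}, both $\av{Y_jg}$ are constants. Let $T,T'$ have average zero, with $XT=Y_1g-\av{Y_1g}$, and with $XT'$ equal to $QT+Y_2g-\av{Y_1g}\chi$ minus its average. Put
\[
\hat g=g-\sigma\zeta T-\sigma T'=g+O(\varepsilon\sigma|\zeta|+\sigma).
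\]
Differentiating along \eqref{eq:red}, and using $\av{QT}=-\av{\chi\,Y_1g}$, we find
\begin{equation}\label{eq:avg}
\frac{d\hat g}{dt}=\sigma\Big(\av{Y_1g}(\zeta+\chi)+\av{Y_2g}-\av{\chi\,Y_1g}\Big)+O(t^{-6/5}).
\end{equation}

\paragraph{f) Decay of the slow oscillation.}
The function $B(A,\ell)=\av{\chi\,Y_1\ell}$ vanishes at $A=0$, so $B(A,\ell)=B(A,0)+O(\varepsilon|\ell|)$. Put $Z=\zeta+\chi+(c_2-B(A,0))/c_1$. Since $Y_1\chi$ and $Y_1A$ vanish at the origin, \eqref{eq:red} and \eqref{eq:avg} give
\[
\frac{d\hat\ell}{dt}=c_1\sigma Z+O(\varepsilon\sigma|\hat\ell|+t^{-6/5}),\qquad
\dot Z=-K(\hat A,\hat\ell)+O(\varepsilon\sigma|Z|+\sigma),
\]
and $d\hat A/dt=O(\varepsilon\sigma)$. Here $K$ is regarded as a function of $(A,\ell)$, with $K/\ell$ extended smoothly to small negative $A$. Define
\[
V=\int_0^{\hat\ell}K(\hat A,\ell')\,d\ell'+\frac{c_1\sigma Z^2}2+\frac{Z\hat\ell}{4t}\ \asymp\ \hat\ell^2+\sigma Z^2 .
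\]
The terms $\pm c_1\sigma ZK$ cancel in $\dot V$, and $\dot\sigma=-\sigma/t$. Therefore
\[
\dot V=-\frac{K\hat\ell+c_1\sigma Z^2}{4t}+O\Big(\frac{\varepsilon V}t+t^{-6/5}\sqrt V\Big)
\le-\frac{9V}{20t}+Ct^{-6/5}\sqrt V,
\]
where we used $K\hat\ell+c_1\sigma Z^2=(2+O(\varepsilon))V$. Since $\frac9{40}>\frac15$ and $\sqrt{V(t_0)}=O(t_0^{-1/5})$, it follows that $\sqrt V=O(t^{-1/5})$. Thus $\ell=O(t^{-1/5})$ and $\zeta=O(t^{3/10})$.

\paragraph{g) Completing the proof.}
Now \eqref{eq:beta} and \eqref{eq:avg} give
\begin{equation}\label{eq:A}
t\,\frac{d\hat A}{dt}=-\frac\beta\kappa\hat A^2+O(|\hat A|^3+t^{-1/5}).
\end{equation}
For large $t_0$, neither boundary of the region $t^{-1/20}\le\hat A\le3A_0$ can be crossed from inside. Hence $|w|\le\varepsilon/2$. Integrating the $v$- and $\zeta$-equations in \eqref{eq:red} shows that the time integrals of $P$ and $Q$ are $O(t^{3/10})$, so $M=O(t^{3/10})$. Both bounds in \eqref{eq:boot} are thus strictly improved, and they hold for all time.

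Dividing \eqref{eq:A} by $\hat A^2$ gives $d(1/\hat A)/d\log t=\beta/\kappa+O(\hat A+t^{-1/10})$. Therefore $\hat A\to0$, and then $A\log t\to\kappa/\beta$. Finally, $\nu(t)$ is within $O(t^{-1/2})$ of $\delta_{s^*}$, so $d(\mu(t),\mu^*)\asymp|w|\asymp(\log t)^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

Let $f$ be within $\varepsilon$ of Example~\ref{ex:three} in $C^2$. Constants multiplying $\varepsilon$ are absolute; the others may depend on $f$ and the initial state. Write $\nu=\mu_3$, and let $x=\tanh u$ and $y=\tanh v$ be the means of $\mu_1$ and $\mu_2$. Then
\[
\dot u=a(y-y^\circ),\qquad \dot v=-b(x-x^\circ),
\]
where $a$, $b$, $ay^\circ$ and $bx^\circ$ are $\nu$-integrals of functions that are $O(\varepsilon)$-close in $C^2$ to $1$, $1$, $-s/2$ and $0$. Given $\nu$, the only equilibrium of the first two populations is $(x^\circ,y^\circ)\in(-1,1)^2$.

Let $\Lambda(s,z)$ be the derivative at $s$ of the third payoff against this equilibrium for $\nu=\delta_z$. Then $\Lambda=-s+z/4+O(\varepsilon)$ in $C^1$. The third payoff is always strictly concave with an interior maximizer. So the game has exactly one equilibrium, given by the zero $z^*$ of $\Lambda(z,z)$.

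\paragraph{a) An energy identity.}
Let $z(t)$ maximize $\int_0^tF_3\,d\tau$, so that $|z|\le\frac12+O(\varepsilon)$. Let $\Theta=F_3(\mu(t))'(z(t))$. For smooth $g$, \eqref{eq:laplace} gives
\[
\frac d{dt}\int g\,d\nu=\Cov_\nu(g,F_3)=(1+O(\varepsilon))\frac{g'(z)\Theta}t+O(t^{-3/2}).
\]
Hence $\dot a$, $\dot b$, $\dot x^\circ$ and $\dot y^\circ+\Theta/(2t)$ are all $O(\varepsilon|\Theta|/t+t^{-3/2})$. Put
\[
u^\circ=\artanh x^\circ,\quad \tilde u=u-u^\circ,\quad \tilde x=x-x^\circ,\quad D_1=\log\cosh u-\log\cosh u^\circ-x^\circ\tilde u,
\]
and define $\tilde v,\tilde y,D_2$ likewise. Then $0\le D_1\le\tilde u\tilde x$ and $\dot D_1=a\tilde x\tilde y-\tilde u\dot x^\circ$, and similarly for $D_2$. So $H=bD_1+aD_2$ satisfies
\begin{equation}\label{eq:H}
\dot H=\frac{\tilde v\Theta}{2t}+O\Big((|\tilde u|+|\tilde v|)\big(\varepsilon|\Theta|/t+t^{-3/2}\big)\Big).
\end{equation}

\paragraph{b) A growth bound.}
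For large $t$ we have $y^\circ=-z/2+O(\varepsilon)$ and $\Theta=-\tilde y/2-3z/4+O(\varepsilon)$. Also $\tilde v\tilde y\ge0$ and $H\ge(\frac34-O(\varepsilon))(|\tilde u|+|\tilde v|)-C$. Thus $\dot H\le(\frac14+O(\varepsilon))(H+C)/t$, and $u,v=O(t^{1/3})$.

\paragraph{c) Convergence of the third population.}
We have $\tilde y=\dot u/a$, $\tilde x=-\dot v/b$ and $\tilde x\tilde y=(\dot D_1+\tilde u\dot x^\circ)/a$. Multiply any of these by a bounded function with derivative $O(1/t)$. Integration by parts shows that the product has integral $O(t^{1/3})$ over $[0,t]$. Since $F_3$ is affine in each of $x$ and $y$, the first-order condition for $z(t)$ becomes
\[
\int_0^t\Lambda(z(t),z(\tau))\,d\tau=O(t^{1/3}).
\]
Therefore $|z(t)-z^*|\le\frac1{3t}\int_0^t|z-z^*|\,d\tau+Ct^{-2/3}$, and Gr\"onwall's inequality gives $z-z^*=O(t^{-1/2})$. In particular,
\[
\Theta=-\tilde y/2+O\big(\varepsilon(|\tilde x|+|\tilde y|)+t^{-1/2}\big).
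\]

\paragraph{d) Decay.}
Let $W=\tilde u\tilde x+\tilde v\tilde y\ge D_1+D_2$. Since $|\tilde x|\asymp\min\{|\tilde u|,1\}$ and $|\tilde y|\asymp\min\{|\tilde v|,1\}$, we have $(|\tilde u|+|\tilde v|)(|\tilde x|+|\tilde y|)=O(W)$. So \eqref{eq:H} and the equations of motion give
\[
\dot H=\frac{-\tilde v\tilde y+O(\varepsilon W)}{4t}+O(t^{-7/6}),\qquad
\frac d{dt}\frac{\tilde u\tilde v}t=\frac{\tilde v\tilde y-\tilde u\tilde x+O(\varepsilon W)}t+O(t^{-4/3}).
\]
Thus $V=H+\tilde u\tilde v/(8t)=H+O(t^{-1/3})$ satisfies $\dot V\le-V/(9t)+O(t^{-7/6})$ for small $\varepsilon$. Hence $H=O(t^{-1/9})$ and $\tilde x,\tilde y=O(t^{-1/18})$. Together with c) and \eqref{eq:laplace}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Formula \eqref{eq:L} defines an operator on $\X$ for every state $\mu$. It is compact, because it is bounded into $C^3$. It is norm-continuous in $(f,\mu)$, because the unit ball of $\X$ is equi-Lipschitz. Call $\mu$ \emph{unstable} if $L_\mu$ has an eigenvalue with positive real part. This is an open condition on $(f,\mu)$.

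\begin{lemma}\label{lem:unstable}
Every unstable state $\mu^*$ has a neighborhood $U$ such that only a meagre set of interior solutions eventually remains in $U$. In a finite game, this set is also null.
\end{lemma}

\begin{proof}
By compactness of $L=L_{\mu^*}$, there are an invariant splitting $\X=\X^u\oplus\X^c$ with $\X^u\ne0$, numbers $0<\gamma_1<\gamma_2$, and equivalent norms such that, for $t\ge0$,
\[
\|e^{tL}\Psi^u\|\ge e^{\gamma_2t}\|\Psi^u\|,\qquad \|e^{tL}\Psi^c\|\le e^{\gamma_1t}\|\Psi^c\| .
\]
Use the maximum of the two norms on $\X$. Take a small $\rho>0$, and then a closed neighborhood $U$ of $\mu^*$ so small that $F(U)$ has diameter less than $\gamma_1\rho$.

Let $\Psi$ be the difference of two solutions that stay in $U$ for all $t\ge0$. While $\|\Psi\|\le\rho$, continuity of $L_\mu$ gives $\|\dot\Psi-L\Psi\|\le\frac13(\gamma_2-\gamma_1)\|\Psi\|$, provided $\rho$ and $U$ are small. Suppose $\Psi(0)\in\X^u$ and $0<\|\Psi(0)\|<\rho$. Then the cone $\|\Psi^c\|\le\|\Psi^u\|$ is preserved, and $\|\Psi^u\|$ grows at an exponential rate above $\gamma_1$ until it equals $\rho$. At that time $\|\dot\Psi\|\ge\gamma_1\rho$, contradicting the choice of $U$.

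So the closed set of solutions that stay in $U$ meets every line parallel to a vector of $\X^u$ in a discrete set. It is therefore nowhere dense, and null in finite dimensions. Take the union of its preimages under the flow at integer times.
\end{proof}

Let $\mathcal G_j$ be the set of games in which an equilibrium is unstable whenever at least three of its components have variance at least $1/j$. This set is open, since states form a compact space, limits of equilibria are equilibria, and instability is an open condition. In a game from $\mathcal G=\bigcap_j\mathcal G_j$, countably many neighborhoods from Lemma~\ref{lem:unstable} cover all equilibria with three or more mixing populations. The conclusion of the theorem follows for that game. It remains to show that $\mathcal G$ is dense.

For $D\ge1$ and $\tau\ne0$, let $\mathcal A$ be the affine space of games in which each $f_i-\tau s_i^{D+1}$ is a polynomial of degree at most $D$ in each variable, parametrized by the coefficients. The union of these spaces is dense. So it suffices to show that almost every game in each $\mathcal A$ lies in $\mathcal G$.

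Let $\mu$ be an equilibrium of a game in $\mathcal A$. The polynomial $\max_{S_i}F_i(\mu)-F_i(\mu)$ has degree $D+1$. It vanishes on the support of $\mu_i$, and does so doubly at interior points of $S_i$. Hence $\mu_i$ consists of $m_i$ atoms, of which $m_i'$ are interior, with $m_i+m_i'\le D+1$. States obeying these bounds form finitely many semialgebraic families, each of dimension $\varrho=\sum_i(m_i-1+m_i')$.

Fix any such $\mu$ at which three populations, say $1,2,3$, mix. For $\mu$ to be an equilibrium, each $F_i(\mu)$ must take equal values at the atoms and have zero derivative at the interior atoms. These are $\varrho$ affine equations on $\mathcal A$. They are independent by Hermite interpolation, since any polynomial in $s_i$ of degree at most $D$ may be added to $f_i$.

The operator $L_\mu$ has finite rank. We claim that the polynomial $\tr L_\mu^3$ does not vanish identically on the solution space of these equations. Choose affine functions $g_i(s_i)$, $i=1,2,3$, with mean $0$ and variance $1$ under $\mu_i$. Add $\theta g_1g_2$, $\theta g_2g_3$ and $\theta g_3g_1$ to $f_1$, $f_2$ and $f_3$; this is the cyclic pattern of Jordan's game \cite{jordan}. The payoffs $F(\mu)$ are unchanged. The operator $L_\mu$ changes by $\theta L'$, where $L'$ has rank three and cyclically permutes the $g_i$. So $\tr L_\mu^3$ is a cubic in $\theta$ with leading coefficient $3$, proving the claim.

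The pairs $(f,\mu)$ that satisfy the equations and $\tr L_\mu^3=0$ thus form a semialgebraic set of dimension at most $\varrho+(\dim\mathcal A-\varrho-1)$. Its projection to $\mathcal A$ is null. For games outside these projections, every equilibrium with three mixing populations has $\tr L_\mu^3\ne0$. But $\tr L_\mu=0$, since the diagonal blocks in \eqref{eq:L} vanish. If $\mu$ were not unstable, all eigenvalues would be imaginary, and the real number $\tr L_\mu^3$ would be zero. So $\mu$ is unstable. \qed

\subsection{Proof of Proposition~\ref{prop:null}}

In each population, take logarithms of the weights relative to one strategy used at the equilibrium. Let $u$ collect these coordinates for the other used strategies, and $y$ for the unused ones. Since some population mixes, $u$ has positive dimension. The matrix $\partial\dot u/\partial u$ has trace zero. Let $J$ be its value at the equilibrium. Nonzero eigenvalues of $J$ are eigenvalues of \eqref{eq:L}, so by Lemma~\ref{lem:unstable} we may assume that the spectrum of $J$ is imaginary.

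By quasi-strictness, there is $c>0$ with $\dot y_j\le-4c$ on the convex set $U=\{|u-u^*|\le\rho,\ \max_je^{y_j}\le\rho\}$ for all small $\rho$. Choose an inner product in which $|u\cdot Ju|\le\frac c2|u|^2$. Let $(\Delta u,\Delta y)$ be the difference of two solutions staying in $U$, or a solution of the variational equation along one of them. Then
\[
\Big|\frac{d|\Delta u|}{dt}\Big|\le c|\Delta u|+C\rho e^{-4ct}|\Delta y|,\qquad
\frac{d|\Delta y|}{dt}\le C|\Delta u|+C\rho|\Delta y| .
\]
Suppose $\Delta y(0)=0\ne\Delta u(0)$. The ratio $R=|\Delta y|/|\Delta u|$ obeys $\dot R\le C+(c+C\rho)R+C\rho e^{-4ct}R^2$. For small $\rho$ this gives $R\le(2C/c)e^{2ct}$, and $\Delta u$ never vanishes.

So for fixed $y(0)$, the map $u(0)\mapsto u(t)$ is injective on solutions staying in $U$. The logarithm of its Jacobian determinant has derivative $O(e^{-2ct})$, so the determinant is bounded below uniformly in $t$. If $u(t)\to u^*$ on a set of positive measure, Egorov's theorem would give such a set on which the convergence is uniform. Its images would have measure tending to zero, a contradiction. Apply Fubini's theorem and take preimages under the flow. \qed

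\subsection{Proof of Theorem~\ref{thm:grid}}

We use the notation of the proof of Theorem~\ref{thm:two}. Constants may depend on $\delta$.

\paragraph{a) A $3\times3$ subgame.}
Restrict population $2$ to $\{o,s_-,s_+\}$. This subgame is unchanged if the payoffs on $[-1,1]$ are replaced by their affine interpolants through $s_\pm$. On $[s_-,s_+]$, the replacement changes values by $O(h^2)$ and slopes by $O(h)$. The construction leading to \eqref{eq:w}, applied to the interpolants, gives data within $O(h)$ of those of $f$. It also gives an equilibrium $\mu^h$ of the subgame within $O(h)$ of $\mu^*$, with mean effort $s^*+O(h^2)$. For small $h$, the conditional weight $\theta$ of $s_+$ at $\mu^h$ therefore lies in $[\delta/2,1-\delta/2]$. By strict concavity, $\mu^h$ is a quasi-strict equilibrium of the whole approximation.

Let $m$ be the log-odds of $s_+$ against $s_-$, measured from its equilibrium value. Put $\psi(m)=\log(1-\theta+\theta e^m)-\theta m$, so that $\nu(\{s_+\})=\theta+\psi'(m)$. In the coordinates $z=(w,m)$ centered at $\mu^h$, the vector field of the subgame is exactly
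\[
\mathcal D=X+h\Y,\qquad \Y=\psi'(m)Y_1-Q\,\partial_m .
\]
Both $X$ and $\Y$ are divergence free and vanish at $z=0$. We now treat the data, $\theta$ and $h$ as independent parameters. We will construct a smooth $V$ with
\begin{equation}\label{eq:lyap}
\mathcal DV\ge ch^2|z|^4\qquad\text{for }|z|\le\rho,
\end{equation}
where $c,\rho>0$ are uniform for small $h$, for $\theta\in[\delta/2,1-\delta/2]$, and for data near \eqref{eq:base}. Normal forms for finite bimatrix games were studied by Hofbauer \cite{hofbauer96}; what we need here is uniformity as $h\to0$.

\paragraph{b) Double averaging.}
By \eqref{eq:means}, a function $g(A,k,m)$ satisfies $\av{\Y g}=\bar\Y g$, where $\bar\Y=c_1\psi'(m)\partial_k-K\partial_m$ at fixed $A$. This is a planar Hamiltonian field around the nondegenerate minimum $(k_*(A),0)$. Let $I$ be its action. Let $\Pi$ denote averaging over orbits of $X$ and then over orbits of $\bar\Y$. We have $A+I\asymp|z|^2$, and Lebesgue measure projects to $4\pi^2\,dA\,dI$.

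For a smooth $g(A,I)$, solve $Xg_1=-\Y g$ and put $R_g=\Y g_1$. Then
\begin{equation}\label{eq:Rg}
\mathcal D(g+hg_1)=h^2R_g .
\end{equation}
Two choices of $g_1$ differ by a function of $(A,k,m)$, so $\Pi R_g$ does not depend on the choice. With the choice $g_1=g_AA_1+g_II_1$, we get
\[
R_g=g_AR_A+g_IR_I-\tfrac12X\big(g_{AA}A_1^2+2g_{AI}A_1I_1+g_{II}I_1^2\big).
\]
Hence $\Pi R_g=g_A\Pi R_A+g_I\Pi R_I$. If $g$ is supported near the origin of the closed quadrant $A,I\ge0$, then $\int R_g\,dz=0$, because $\Y$ is divergence free. So the planar field $(\Pi R_A,\Pi R_I)$ is divergence free and tangent to both axes. Up to $O((A+I)^3)$, it must have the form
\begin{equation}\label{eq:nf}
\Pi R_A=A(a_0+aA+2bI),\qquad \Pi R_I=-I(a_0+2aA+bI).
\end{equation}

\paragraph{c) The signs of $a$ and $b$.}
Take the data \eqref{eq:base} and put $\E=H+\psi/4$. By \eqref{eq:YH}, $\Y\E=-\psi'XW$. So $\E$ is a function of $(A,I)$. Its partial derivatives at the origin are positive, since $\E$ has a nondegenerate minimum at $z=0$. We may take $\E_1=\psi'W$, which gives
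\[
R_\E=(\psi')^2\,Y_1W-4\psi''\phi_kW .
\]
On $\{I=0\}$ we have $m=\ell=0$, so $\Pi R_\E=-4\psi''(0)\av{\phi_kW}$. By \eqref{eq:sign}, this is negative and of exact order $A^2$. Thus $a_0=0$ and $a<0$.

On $\{A=0\}$ we have $v=0$, $x=x_c(k)$ and $W=0$. Direct differentiation gives $Y_1W=\phi_k(1-x_c'(k))$ there. The term $(\psi')^2\phi_k$ averages to zero, because $4\phi_k=-\bar\Y m$. Moreover,
\[
-\phi_k\,x_c'(k)=\frac{\phi_{kk}(0)\phi_{xkk}(0)}{\phi_{xx}(0)}\,k^2+O(k^3).
\]
So $\Pi R_\E$ is positive and of exact order $I^2$, which gives $b<0$. By continuity and compactness of the range of $\theta$, the coefficients $a$ and $b$ are uniformly negative for all nearby data. This determines $\mathcal U_\delta$.

\paragraph{d) The Lyapunov function.}
For smooth $R$, let $T_0(A,k,m)$ and $T_1$ be the zero-average solutions of
\[
\bar\Y T_0=\av R-\Pi R,\qquad XT_1=R-\Pi R-\Y T_0,
\]
and put $\mathcal KR=\Y T_1$. Then
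\begin{equation}\label{eq:corr}
\mathcal D(hT_0+h^2T_1)=h^2(R-\Pi R+h\mathcal KR).
\end{equation}
The operator $\mathcal K$ is linear and independent of $h$. It preserves each bound $R=O(|z|^j)$, because the orbit integrals that define $T_0,T_1$ do so and $\Y(0)=0$. It therefore acts on the finite-dimensional space of Taylor polynomials with terms of degrees $2$ to $4$. On this space, $\mathrm{Id}+h\mathcal K$ is invertible for small $h$.

Take $g=I-A$, so that $R_g=O(|z|^2)$. Choose such a polynomial $R^h$ with $R^h+h\mathcal KR^h=R_g+O(|z|^5)$. Let $T_0,T_1$ correspond to $R^h$, and put $V=g+hg_1-hT_0-h^2T_1$, with $\av{g_1}=0$. Then $V=O(|z|^2)$. By \eqref{eq:Rg}, \eqref{eq:corr} and \eqref{eq:nf},
\begin{align*}
h^{-2}\mathcal DV&=\Pi R^h+O(|z|^5)\\
&=\gamma_1A+\gamma_2I-aA^2-2(a+b)AI-bI^2+O(h|z|^4+|z|^5)
\end{align*}
for some constants $\gamma_1,\gamma_2$. So \eqref{eq:lyap} follows once we show that $\gamma_1=\gamma_2=0$.

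In the linearization of $\mathcal D$, $(\dot x,\dot k)$ depends only on $(v,m)$, and conversely. The squared eigenvalues are thus the eigenvalues of a real $2\times2$ matrix. With $r'=dr/dv$ and all derivatives taken at the origin, its trace is $-r'P_x+O(h^2)<0$ and its determinant is
\[
h^2r'c_1\psi''\,(P_xQ_k-P_kQ_x)>0 .
\]
For small $h$, the linear flow therefore has two invariant planes filled with periodic orbits. As $h\to0$, they converge to the spectral subspaces at $h=0$. These are the tangent planes to $\{I=0\}$ and to $\{A=0\}$.

The quadratic part of $\gamma_1A+\gamma_2I$ is the derivative of a quadratic form along the linear flow, so it averages to zero on each periodic orbit. The first plane gives $|\gamma_1|\le o(1)|\gamma_2|$, and the second gives $|\gamma_2|\le o(1)|\gamma_1|$. Both constants therefore vanish for small $h$, proving \eqref{eq:lyap}.

\paragraph{e) Completing the proof.}
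Choose $\epsilon\ll\rho$ and then a small $h_0\le\epsilon$. Suppose that a solution of the approximation with positive initial weights satisfies $\limsup_td(\mu_n(t),\mu^*)<\epsilon$. Then $x$, $v$ and $k$ are bounded. We show that the solution converges to $\mu^h$.

Let $\bar p(t)$ be the time average of $p$, so that $\nu(t)\propto e^{tf_2(\bar p(t),\cdot)}\nu(0)$. Let $\bar p(t_j)\to\bar p$ with $t_j\to\infty$, and let $\Sigma$ be the set of available efforts that maximize $f_2(\bar p,\cdot)$. Since $d\bar p/dt=O(1/t)$, there is $\gamma>0$ such that $\nu(t)(\Sigma)\to1$ uniformly on $[t_j,(1+\gamma)t_j]$. By \eqref{eq:w}, $\dot k=(1+r)\int\alpha_2\,d\nu$, where $\alpha_2(s)$ has the sign of $s-s^*$. As $k$ is bounded, $\Sigma$ contains points on both sides of $s^*$. Strict concavity forces $\Sigma=\{s_-,s_+\}$. This holds for every limit point $\bar p$, so all other efforts die out.

The limit set $\Omega$ of the solution is thus a compact invariant subset of the subgame, on which $|w|\le C\epsilon$. Neither $s_+$ nor $s_-$ is absent at any point of $\Omega$, since otherwise $k$ would drift without bound. On $\Omega$ we have $|\dot m|\le C\epsilon h$, while $\dot k$ has the sign of $m$ and $|\dot k|\ge ch\min\{|m|,1\}$. Starting from any point of $\Omega$, the coordinate $k$ therefore moves by at least $c'\min\{|m|,1\}^2/\epsilon$. Since $|k|\le C\epsilon$, this gives $|m|\le C'\epsilon$. Hence $\Omega\subset\{|z|\le\rho\}$.

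By invariance, $\mathcal DV=0$ wherever $V$ attains its maximum or minimum over $\Omega$. By \eqref{eq:lyap}, both are attained at $z=0$. So $V$ is constant on $\Omega$, and \eqref{eq:lyap} gives $\Omega=\{\mu^h\}$. By Proposition~\ref{prop:null}, the solutions converging to $\mu^h$ form a null set. \qed

\begin{thebibliography}{99}
\bibitem{selten} R.~Selten. A note on evolutionarily stable strategies in asymmetric animal conflicts. \emph{J. Theor. Biol.} 84, 1980.
\bibitem{eshel} I.~Eshel and E.~Akin. Coevolutionary instability of mixed Nash solutions. \emph{J. Math. Biol.} 18, 1983.
\bibitem{hofbauer96} J.~Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? \emph{J. Math. Biol.} 34, 1996.
\bibitem{ritzberger} K.~Ritzberger and J.~W. Weibull. Evolutionary selection in normal-form games. \emph{Econometrica} 63, 1995.
\bibitem{flokas} L.~Flokas, E.-V. Vlatakis-Gkaragkounis, T.~Lianeas, P.~Mertikopoulos and G.~Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. \emph{NeurIPS}, 2020.
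\bibitem{anderson} B.~G. Anderson. Choice paralysis in evolutionary games. arXiv:2509.10567, 2025.
\bibitem{or02} J.~Oechssler and F.~Riedel. On the dynamic foundation of evolutionary stability in continuous models. \emph{J. Econ. Theory} 107, 2002.
\bibitem{chr} R.~Cressman, J.~Hofbauer and F.~Riedel. Stability of the replicator equation for a single species with a multi-dimensional continuous trait space. \emph{J. Theor. Biol.} 239, 2006.
\bibitem{hingu} D.~Hingu, K.~S. Mallikarjuna Rao and A.~J. Shaiju. Evolutionary stability of polymorphic population states in continuous games. arXiv:1605.07544.
\bibitem{disc} P.~Lechon-Alonso et al. Disc game dynamics: a latent space perspective on selection and learning in games. arXiv:2511.19346, 2025.
\bibitem{wang} G.~Wang and L.~Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.
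\bibitem{dissip} B.~G. Anderson, J.~Li, S.~Sojoudi and M.~Arcak. Evolutionary games on infinite strategy sets: convergence to Nash equilibria via dissipativity. arXiv:2312.08286.
\bibitem{harsanyi} J.~C. Harsanyi. Oddness of the number of equilibrium points: a new proof. \emph{Int. J. Game Theory} 2, 1973.
\bibitem{cdv} Y.~Colin de Verdi\`ere and J.~Vey. Le lemme de Morse isochore. \emph{Topology} 18, 1979.
\bibitem{eliasson} L.~H. Eliasson. Normal forms for Hamiltonian systems with Poisson commuting integrals: elliptic case. \emph{Comment. Math. Helv.} 65, 1990.
\bibitem{akn} V.~I. Arnold, V.~V. Kozlov and A.~I. Neishtadt. \emph{Mathematical Aspects of Classical and Celestial Mechanics}, 3rd ed. Springer, 2006.
\bibitem{cabot} A.~Cabot, H.~Engler and S.~Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. \emph{Trans. Amer. Math. Soc.} 361, 2009.
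\bibitem{jordan} J.~S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games Econ. Behav.} 5, 1993.
\end{thebibliography}

\end{document}
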